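# Packet Filtering Against Target-Selecting Malware: Sharp Patching Thresholds on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A packet filter can expose an infected host only when that host transmits, so malware may gain by sparing some of its neighbors. We determine how much it gains in the Markov model of Lee, Clark, Alomair, Bushnell and Poovendran, without mean-field approximation. Packets are sent at rate at most $\mu$ per link, infect with probability $p$, and are inspected with probability $0<q<p$. We consider networks of maximum degree at most $\Delta$ in which every $m$ hosts span at most $km$ links, and ask for the least common patching rate that removes the malware from all of them in logarithmic expected time. With unrestricted degrees, this rate is exactly $k\mu(p^2-q^2)/q$ against malware that attacks all clean neighbors. Target selection does not change it when $k=1$. For integers $k\ge2$, fixed $p,q,\mu$, and $D=\Delta/k\to\infty$, target selection raises it to

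$$(1+o(1))\,k\mu\sqrt{\frac{pq}{e}}\left(\frac{\ln(p/q)}{\ln D}\right)^{1/4}\exp\sqrt{\ln(p/q)\,\ln D}.\tag{1}$$

The upper bound holds against an attacker that observes the whole state. The lower bound is attained by fixed target lists, which survive for exponential expected time on suitable networks.

## I. Introduction

Patching and packet filtering respond differently to a highly connected host. Patching cleans it at a rate unrelated to its traffic, whereas a filter catches it sooner the more it transmits. A filter should therefore be most useful where patching is weakest, on sparse networks with large hubs.

Lee et al. [1] combine the two defenses in one Markov model. Their analysis of the filter is built around the level at which the inspection probability $q$ reaches the infection probability $p$, and their static patching rates are designed with the filter switched off. Their malware also attacks every clean neighbor. Once each packet can expose its sender, that need not be the attacker's best choice.

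We ask how much patching is needed when $q<p$, and how the answer changes if the malware selects its targets. We make the following contributions.

- We associate a nonlinear eigenvalue with each connected network. Patching above it defeats every selection strategy. On the family of lifts of the network, it equals the critical patching rate up to an additive error independent of the network (Theorem 1).
- Against indiscriminate malware, we find the exact worst-case critical rate for networks of edge density at most $k$. It is finite for every $q>0$, however large the hubs (Theorem 2). Selection does not raise it when $k=1$, but makes it infinite on forests with one added host (Theorem 3).
- Our main result is the asymptotic formula (1), including its leading constant, for the worst-case critical rate against selective malware when $k\ge2$ (Theorem 4).
- We apply these results to the adaptive filter of [1] with a small update gain. Indiscriminate malware leaves it bounded away from $p$ in expectation on sparse networks, while a fixed target list can drive it past any level below $p$ (Corollary 1).

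Section II reviews related work and Section III gives the model. Section IV treats general networks. Sections V and VI derive the degree-independent and degree-dependent thresholds. Section VII considers adaptive filtering, and Section VIII concludes.

## II. Related Work

Without filtering, the standard sufficient condition for fast removal is that the patching rate exceed the infection rate times the spectral radius [2]. On power-law random graphs no constant patching rate suffices [3], whereas rates proportional to degree do [4]. Adaptive rules for unknown infection rates appear in [1], [5]. Attackers that trade spread against visibility are studied in [6], [7], in different models. We know of no earlier determination of the critical patching rate under filtering and target selection.

Without patching, the indiscriminate dynamics are the biased voter model [8]. The factor $(p/q)^2$ in Theorem 2 and the directed cascades in Theorem 3 have counterparts in the amplifiers of selection of Lieberman, Hauert and Nowak [9].

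Several of our tools are known. The quadratic inequality in Theorem 2 is due to Bonnefont, Golénia and Keller [10, Theorem 1.1]. The walk identity in Proposition 2 is the usual relation between non-backtracking walks and the Bethe Hessian [11]. Nonlinear eigenvalues like ours arise in controlled branching processes [12]. Theorem 1 adapts the regeneration argument of Mourrat and Valesin [13] for random regular graphs. Lemma 5 uses a variant of Trofimov's grandparent graph [14] and an averaging argument in the style of Donsker and Varadhan [15].

## III. Model and Preliminaries

This section defines the attack, the defense and the critical patching rate.

### A. Adversary Model

The network is a finite simple undirected graph with $n$ hosts, and $N_i$ is the set of neighbors of $i$. Let $X_i(t)=1$ if $i$ is infected and $X_i(t)=0$ if it is clean. Write $|X|=\sum_iX_i$.

An infected host $i$ sends packets to a clean neighbor $j$ at rate $\mu\alpha_{ij}(t)$, where $\alpha_{ij}(t)\in[0,1]$. *Indiscriminate* malware, the adversary of [1], has $\alpha_{ij}\equiv1$. *Selective* malware may choose $\alpha$ as any predictable function of the network and the history. A *target list* is a fixed set of ordered adjacent pairs, called arcs, with $\alpha=1$ on arcs and $\alpha=0$ elsewhere.

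### B. Network Defense Model

Fix $0<q<p\le1$ and put

$$\lambda=p\mu,\qquad \nu=q\mu,\qquad r=p/q,\qquad \beta_\star=\nu(r^2-1).$$

The transitions are those of [1]. For each infected $i$ and clean $j\in N_i$, host $j$ becomes infected at rate $\lambda\alpha_{ij}$, and the filter detects and cleans $i$ at rate $\nu\alpha_{ij}$. Every infected host is also patched at rate $\beta>0$.

Suppose there are several competing or coexisting malwares, as in [1]. The indicator that a host carries malware $v$ then turns on no faster, and turns off no slower, than in the model above with $\mu=\mu^v$ and $p=\max_Sp^{S,v}$. Our upper bounds on removal time use only these inequalities, so they apply to each malware separately.

### C. Critical Rates and a Survival Criterion

Let $\tau$ be the first time at which all hosts are clean.

**Definition 1.** For a class $\mathcal G$ of networks, $\beta^{\rm sel}(\mathcal G)$ is the infimum of the rates $\beta$ for which some constant $C$ gives $\mathbb E\tau\le C(1+\ln n)$ for all networks in $\mathcal G$, all initial states and all selective strategies. The rate $\beta^{\rm ind}(\mathcal G)$ is defined likewise for indiscriminate malware.

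A network is *$k$-orientable* if each edge can be given to one of its endpoints, its owner, so that no host owns more than $k$ edges. Equivalently, every $m$ hosts span at most $km$ edges [16]. Let $\mathcal G_k$ be this class, and let $\mathcal G_{k,\Delta}$ consist of its members with maximum degree at most $\Delta$.

If $\mathbb E|X(t)|\le Ke^{-\epsilon t}$ with $K\ge1$, integrating $\Pr(\tau>t)\le\min\{1,Ke^{-\epsilon t}\}$ gives

$$\mathbb E\tau\le(1+\ln K)/\epsilon.\tag{2}$$

For positive weights $h$, the storage function $W=\sum_ih_iX_i$ has drift

$$\mathcal LW=\sum_iX_i\Big[\sum_{j\in N_i}\alpha_{ij}(1-X_j)(\lambda h_j-\nu h_i)-\beta h_i\Big].\tag{3}$$

All our lower bounds start from the fully infected state.

**Lemma 1.** Consider networks with $n\to\infty$, weights in a fixed interval $[h_-,h_+]\subset(0,\infty)$, and total transition rate $\Lambda=O(n)$. Suppose that $\mathcal LW\ge\epsilon\Lambda$ whenever $0<|X|\le\delta n$, for constants $\epsilon>0$ and $0<\delta<1$. Then $e^{\Omega(n)}$ transitions precede removal with probability $1-o(1)$, and $\mathbb E\tau\ge e^{\Omega(n)}$.

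*Proof.* When $0<|X|\le\delta n$, the next increment of $W$ has mean at least $\epsilon$ and absolute value at most $h_+$. Put $\eta=\min\{1/h_+,\epsilon/h_+^2\}$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$, such a step does not increase the mean of $e^{-\eta W}$. When $|X|>\delta n$, the next value of $W$ is at least $h_-(\delta n-1)$. Hence, after $m$ steps,

$$\Pr(W=0)\le\mathbb Ee^{-\eta W}\le(m+1)e^{-\eta h_-(\delta n-1)}.$$

This proves the first claim. The second follows because the expected number of transitions is $O(n)\,\mathbb E\tau$. ∎

## IV. Propagation Dynamics Under Target Selection

We first derive sufficient patching rates from storage functions. We then show that the best linear storage function is nearly exact on lifts.

### A. Storage Functions

By (3), a packet from $i$ to $j$ increases the storage on average exactly when $\lambda h_j>\nu h_i$. We therefore define

$$F_i(h)=\sum_{j\in N_i}(\lambda h_j-\nu h_i)_+ .$$

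**Proposition 1.** The following hold for every selective strategy.

(a) If $h>0$ and $F(h)\le\rho h$, then $\mathbb E|X(t)|\le(\sum_ih_i/\min_ih_i)\,e^{-(\beta-\rho)t}$.

(b) If $s>1$ and $\sum_ih_i^{s-1}F_i(h)\le\rho\sum_ih_i^s$ for all $h>0$, then $\mathbb E|X(t)|\le ne^{-(\beta-\rho)t}$.

*Proof.* Equation (3) gives $\mathcal LW\le\sum_i(F_i(h)-\beta h_i)X_i$, which implies (a).

For (b), solve $\dot h=F(h)$ with $h(0)=\mathbf 1$. The solution is global and positive, because $F$ is Lipschitz and nonnegative. The hypothesis gives $\|h(t)\|_s\le n^{1/s}e^{\rho t}$. By the same drift inequality, $e^{\beta u}\sum_ih_i(t-u)X_i(u)$ is a supermartingale for $u\in[0,t]$. Hölder's inequality now gives

$$\mathbb E|X(t)|\le e^{-\beta t}\|h(t)\|_1\le ne^{-(\beta-\rho)t}.\qquad∎$$

**Lemma 2.** On a connected network $G$ there are $h>0$ and $\sigma(G)\ge0$ with $F(h)=\sigma(G)h$. Moreover, $\sigma(G)$ is the least $\rho$ such that $F(h')\le\rho h'$ for some $h'>0$.

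*Proof.* Brouwer's theorem, applied to $h\mapsto(h+F(h))/\|h+F(h)\|_1$ on the simplex, gives $F(h)=\sigma h$ with $h\ge0$. If $h_i=0$, then $F_i(h)=0$, so $h$ vanishes on $N_i$. Connectivity therefore forces $h>0$.

Given $h'$, scale $h$ so that $h\le h'$ with equality at some $i$. Then $\sigma h_i=F_i(h)\le F_i(h')\le\rho h_i$. ∎

For a disconnected network, let $\sigma$ be the maximum over components. There is then still an $h>0$ with $F(h)\le\sigma h$. The number $\sigma$ plays the role that the passivity index plays in [1].

### B. Tightness on Lifts

An *$M$-lift* of $G$ replaces each host by $M$ copies, and each edge by a perfect matching between the copies of its endpoints. Lifting preserves degrees, $k$-orientability and the equation $F(h)=\sigma h$. In this subsection, $G$ has $n_0$ hosts and maximum degree $\Delta$.

**Lemma 3.** For each $\eta>0$ there is $\delta>0$ such that, for every $M$, some $M$-lift of $G$ has the following property: every set of $m\le\delta M$ hosts spans at most $(1+\eta)m$ edges.

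*Proof.* Direct the edges of $G$ arbitrarily, and choose the matchings independently and uniformly. At most $\Delta m$ lifted edges start in a given set of $m\le M$ hosts. Any specified $\lceil(1+\eta)m\rceil$ of them all end in the set with probability at most $(m/M)^{(1+\eta)m}$. The property therefore fails with probability at most

$$\sum_{1\le m\le\delta M}\Big(\frac{en_0M}{m}\Big)^m2^{\Delta m}\Big(\frac mM\Big)^{(1+\eta)m}\le\sum_{m\ge1}(en_02^\Delta\delta^\eta)^m,$$

which is less than one for small $\delta$. ∎

**Theorem 1.** Let $G$ be connected and let $\mathcal G$ be the class of its lifts. Then

$$\sigma(G)-\lambda(r+1)\le\beta^{\rm sel}(\mathcal G)\le\sigma(G).$$

If $\beta<\sigma(G)-\lambda(r+1)$, then for all large $M$ some $M$-lift carries a target list with $\mathbb E\tau\ge e^{\Omega(M)}$.

*Proof.* The upper bound follows from Proposition 1(a), applied to the lifted eigenvector, and (2).

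For the lower bound, suppose $\epsilon:=\sigma-\lambda(r+1)-\beta>0$, and take $h$ from Lemma 2. Let the arcs $i\to j$ be the adjacent pairs with $rh_j>h_i$, in $G$ and in its lifts. Let $d_i^+$ be the out-degree and put $w_i=\beta+\nu d_i^+$. Then

$$\lambda\sum_{j:\,i\to j}h_j=(\sigma-\beta+w_i)h_i.\tag{4}$$

Construct $X$ from independent Poisson clocks for patching at each host, and for infection and detection on each arc. Define $Y$ from the same clocks, except that a detection clock cleans the sender whether or not the target is clean. Every clock preserves $Y\le X$. The process $Y$ is a contact process with rate $\lambda$ on each arc and recovery rates $w_i$. Deleting arcs or initial infections can only decrease it. It suffices to prove that $Y$ survives.

*Step 1: Growth on a branch.* The branch of an arc $i\to j$ is the tree whose nodes are the trivial walk at $i$, which is the root, and the non-backtracking walks along arcs that begin with $i\to j$. A walk $\omega$ inherits $h_\omega$ and $w_\omega$ from its last host. Its parent is denoted $\omega^-$.

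Run $Y$ outward from the root, keeping only the first infection of each node. A node $\omega$ infected at time $u$ infects a given child at time $t$ with density $\lambda e^{-(\lambda+w_\omega)(t-u)}$. It is still infected at time $t$ with probability at least $e^{-(\lambda+w_\omega)(t-u)}$. By induction on depth, $\Pr(Y_\omega(t)=1)\ge y_\omega(t)$, where $y_{\rm root}(t)=e^{-(\lambda+w_i)t}$ and, for the other nodes,

$$\dot y_\omega=\lambda y_{\omega^-}-(\lambda+w_\omega)y_\omega,\qquad y_\omega(0)=0.$$

Let $Z=\sum_{\omega\ne\rm root}h_\omega y_\omega$. The bound $y_\omega\le(\lambda t)^{|\omega|}/|\omega|!$ justifies termwise differentiation. The children of a non-root node $\omega$ account for all its outgoing arcs, except possibly the backtracking one. That arc leads to weight $h_{\omega^-}<rh_\omega$. Hence (4) gives

$$\dot Z\ge(\sigma-\beta-\lambda r-\lambda)Z=\epsilon Z.$$

Since $Z(t)>0$ for $t>0$, we get $Z(t)\to\infty$. A branch depends only on the corresponding arc of $G$. So for every $K$ there are $t_0$ and $R$ such that each branch, truncated at depth $R$, has on average at least $K$ infected nodes at time $t_0$.

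*Step 2: Reaching hosts with three targets.* Call $i$ rich if $d_i^+\ge3$. If $i$ is not rich, then $F_i(h)=\sigma h_i>2\lambda h_i$ shows that it has a target of larger weight. Every host of a lift therefore has a directed path of length less than $n_0$ to a rich host.

Among any $m$ infected hosts, at least $m(\Delta+1)^{-2n_0}$ lie at pairwise distance greater than $2n_0$. Their paths are disjoint. Using only its own clocks, each path has its rich end infected at time 1 with probability bounded below. Thus there is $\kappa\in(0,1)$, independent of $K$, $R$ and $M$, such that at least $\kappa m$ rich hosts are infected at time 1 with probability $1-e^{-\Omega(m)}$.

Fix $K=4\Delta/\kappa$ and the corresponding $t_0,R$. Take a lift from Lemma 3 with $\eta=\frac14(\Delta+1)^{-R}$, and set $m=\lfloor\delta M(\Delta+1)^{-R}\rfloor$.

*Step 3: Disjoint branches.* Let $S$ be a set of at most $m$ rich hosts. Let $U$ be the set of hosts within distance $R$ of $S$, so that $|U|\le|S|(\Delta+1)^R\le\delta M$. A breadth-first forest of $U$ rooted at $S$ has $|U|-|S|$ edges. At most $|S|+\eta|U|\le\frac54|S|$ other edges lie inside $U$. Call these extra.

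Call an arc $i\to j$ with $i\in S$ spoiled if its edge is extra, or if its edge is in the forest and the subtree rooted at $j$ meets an extra edge. Each end of an extra edge accounts for at most one spoiled arc. At least $3|S|-\frac52|S|=\frac12|S|$ arcs are therefore unspoiled.

Below an unspoiled arc, all edges at hosts of depth less than $R$ are forest edges. Its truncated branch thus embeds in the lift, using only $i$ and the subtree at $j$. Keeping one unspoiled arc per root leaves at least $|S|/(2\Delta)$ vertex-disjoint truncated branches.

*Step 4: Iteration.* Start with at least $m$ infected hosts. Apply Step 2, and then apply Step 3 to $\lceil\kappa m\rceil$ infected rich hosts. After a further time $t_0$, the numbers infected within the separate branches are independent and bounded, with total mean at least $K\kappa m/(2\Delta)=2m$. By Hoeffding's inequality, at least $m$ hosts are infected at time $1+t_0$ with probability $1-e^{-\Omega(m)}$. The Markov property gives $\mathbb E\tau\ge e^{\Omega(M)}$. ∎

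## V. Degree-Independent Mitigation

This section identifies cases in which the filter makes the size of the hubs irrelevant.

### A. Indiscriminate Malware

**Theorem 2.** For every integer $k\ge1$,

$$\beta^{\rm ind}(\mathcal G_k)=k\beta_\star=k\mu\,\frac{p^2-q^2}{q}.$$

*Proof.* Let $x_i=\mathbb EX_i$. The drift of $X_i$ is

$$\sum_{j\in N_i}\big[\lambda X_j-\nu X_i-(\lambda-\nu)X_iX_j\big]-\beta X_i.$$

Dropping the nonpositive product terms gives

$$\frac d{dt}\frac{\|x\|_2^2}2\le\sum_{\text{edges }\{i,j\}}(2\lambda x_ix_j-\nu x_i^2-\nu x_j^2)-\beta\|x\|_2^2.$$

Write each edge term as $\beta_\star x_i^2-\nu(rx_i-x_j)^2$, with $i$ the owner. The sum over edges is then at most $k\beta_\star\|x\|_2^2$, so

$$\mathbb E|X(t)|\le ne^{-(\beta-k\beta_\star)t}.\tag{5}$$

With (2), this proves the upper bound.

Now let $\beta<k\beta_\star=k(\lambda r-\nu)$, and choose $b\in(1,r)$ with $k(\lambda b-\nu)>\beta$. On the complete bipartite graph $K_{k,m}\in\mathcal G_k$, give the $k$ hubs weight $b$ and the other hosts weight 1. With $u$ hubs and $z$ other hosts infected,

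$$\mathcal LW=u(m-z)(\lambda-\nu b)+z(k-u)(\lambda b-\nu)-\beta(bu+z).$$

If $u=0$, both $\mathcal LW$ and $\Lambda$ are fixed positive multiples of $z$. If $u\ge1$ and $z\le\delta n$ with $\delta$ small, then $\mathcal LW=\Omega(m)$ and $\Lambda=O(m)$. Lemma 1 gives $\mathbb E\tau\ge e^{\Omega(n)}$. ∎

### B. Selective Malware on Tree-Like Networks

The rate $\beta_\star$ also suffices against selection when the number of non-backtracking walks grows at an exponential rate below $r$.

**Proposition 2.** Let $h_i$ be the sum of $r^{-|\omega|}$ over all non-backtracking walks $\omega$ from $i$, including the trivial walk. If all these sums are finite, then $F(h)\le\beta_\star h$.

*Proof.* Let $m_{ij}$ be the contribution of walks whose first step is from $i$ to $j$. Then $h_i=1+\sum_jm_{ij}$ and $h_j=rm_{ij}+m_{ji}$. Combining the second identity with its counterpart for $h_i$ gives $rh_j-h_i=(r^2-1)m_{ij}>0$. Therefore $F_i(h)=\beta_\star(h_i-1)$. ∎

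**Theorem 3.** (a) $\beta^{\rm sel}(\mathcal G_1)=\beta^{\rm ind}(\mathcal G_1)=\beta_\star$.

(b) For every $\beta$, there are arbitrarily large planar networks in $\mathcal G_2$, each a forest with one added host, on which a target list achieves $\mathbb E\tau\ge e^{\Omega(n)}$.

*Proof.* (a) Direct each edge away from its owner. Since out-degrees are at most one, a non-backtracking walk consists of forward steps followed by backward steps. It is determined by its endpoints, its length and its number of forward steps. The weights of Proposition 2 therefore satisfy $h_i\ge1$ and

$$\sum_ih_i\le n^2\sum_{\ell\ge0}(\ell+1)r^{-\ell}=O(n^2).$$

Proposition 1(a) and (2) give $\beta^{\rm sel}(\mathcal G_1)\le\beta_\star$. Theorem 2 gives the reverse inequality.

(b) Choose integers $b,L\ge2$ such that $b\nu(\sqrt r-1)$ and $\nu(r^{1+L/2}-1)$ are both at least $\beta+2\lambda$. Take $m$ complete $b$-ary trees with levels $1,\dots,L$. Join a new host $o$, at level 0, to all their roots and leaves. The network is 2-orientable, and it is planar because forests are outerplanar.

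Let $o$ target the roots, each internal tree host target its children, and each leaf target $o$. Give level $\ell$ weight $r^{-\ell/2}$. Every arc has positive gain $\lambda h_j-\nu h_i$, and the gains out of each $i\ne o$ sum to at least $(\beta+2\lambda)h_i$.

If $o$ is clean, every infected host has exactly one incoming arc. The arcs with infected targets then account for a gain of at most $\lambda W$. By (3), $\mathcal LW\ge\lambda W$, while $\Lambda=O(W)$. If $o$ is infected, then

$$\mathcal LW\ge(m-|X|)\nu(\sqrt r-1)-\beta|X|,$$

while $\Lambda=O(m)$. Lemma 1 applies as $m\to\infty$. ∎

## VI. The Critical Rate Against Selective Malware

Theorem 3(b) shows that the critical rate must grow with $\Delta$ when $k\ge2$. We now determine this growth. Throughout, $D=\Delta/k$.

### A. A Sufficient Patching Rate

The quadratic storage of Theorem 2 is replaced by an $\ell^s$ norm, whose order $s$ will grow with $D$.

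**Lemma 4.** For every network in $\mathcal G_{k,\Delta}$ and every $s>1$, the hypothesis of Proposition 1(b) holds with

$$\rho=k\nu\Big(1+\frac1s\Big)C,\qquad C=\max\Big\{rD^{1/s},\ r^2+\frac{r^s}{e(s-1)}\Big\}.$$

*Proof.* Consider an edge with $h_j=xh_i$ and $x\ge1$. Its two directions together contribute

$$\nu h_i^s\big[rx-1+x^{s-1}(r-x)_+\big]$$

to $\sum_ih_i^{s-1}F_i(h)$. If $x\le r$, the bracket is at most $C$, because

$$\max_{0\le x\le r}x^{s-1}(r-x)=\frac{r^s(1-1/s)^s}{s-1}\le\frac{r^s}{e(s-1)}.$$

If $x>r$, the bracket is at most $rx$. The inequality $y\le1+y^s/s$ with $y=xD^{-1/s}$ bounds this by $C(1+x^s/(sD))$.

Each edge therefore contributes at most

$$\nu C\Big[\min(h_i,h_j)^s+\frac{\max(h_i,h_j)^s}{sD}\Big].$$

Charge the first term to the owner and the second to the heavier endpoint. A host receives at most $k$ charges of the first kind and at most $kD$ of the second. ∎

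For example, take $p=2q$, $k=2$ and $\Delta=2\cdot10^6$. The spectral condition without filtering asks for $\beta>2000\lambda$ on $K_{2,\Delta}$. With filtering, $\beta>3\lambda$ defeats indiscriminate malware on the whole class. Lemma 4 with $s=7$ shows that $\beta\ge17\lambda$ defeats every selective strategy.

### B. Networks That Favor Selection

The matching attack makes many short moves down a hierarchy for each long move back up.

**Lemma 5.** Let $k,g\ge2$ and $c>a\ge1$ be integers, and put $L=c/a$. There are $k$-orientable networks $G_J$ of maximum degree at most $k(1+g^c)$ such that

$$\liminf_{J\to\infty}\sigma(G_J)\ge\frac{k\nu}2\min_{z\in\mathbb R}\Big(\frac{g^a}Lz+r^{L+1}e^{-z}-1\Big).$$

*Proof.* *Construction.* Use the labels $\mathbb Z_{2k}$ and the symmetric relation

$$P=\{(u,u'):u+u'\in\{0,\dots,k-1\}\}.$$

Each label has $k$ partners. The relation is connected, since for $k\ge2$ it contains $(u,-u)$ and $(-u,u+1)$. Its orbits under transposition have size one or two, and $(0,0)$ is an orbit of size one. We can thus split $P$ into symmetric sets $P_1,P_2$ of $k^2$ ordered pairs each.

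The hosts of $G_J$ are the pairs $(x,u)$, where $x$ is a node of the complete $g$-ary tree of depth $J$ and $u$ is a label. Join $(x,u)$ to $(x',u')$ in two cases:

- $x'$ is the $a$-th ancestor of $x$ and $(u,u')\in P_1$;
- $x'$ is the $c$-th ancestor of $x$ and $(u,u')\in P_2$.

Give each edge to its deeper endpoint. Every host owns at most $k$ edges and has at most $kg^c$ deeper neighbors.

*Averaging over cells.* The cell $(\ell,u)$ consists of the hosts of depth $\ell$ and label $u$. A short move goes from cell $(\ell,u)$ to cell $(\ell+a,u')$ with $(u,u')\in P_1$. A long move goes from $(\ell,u)$ to $(\ell-c,u')$ with $(u,u')\in P_2$. The edges between the two cells of a move form a biregular graph. Each host of the starting cell has $g^a$ such edges for a short move and one for a long move.

Take $h>0$ with $F(h)\le\sigma h$, and put $\phi(t)=(re^t-1)_+$, a nonnegative convex function. For every host $i$,

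$$\sigma/\nu\ge\sum_{j\in N_i}\phi(\ln h_j-\ln h_i).$$

For a move $f$, let $t_f$ be the mean of $\ln h$ on its final cell minus the mean on its starting cell. Average the inequality over each cell, apply Jensen's inequality to each move, and sum over the $2k(J+1)$ cells. This gives

$$2k(J+1)\frac\sigma\nu\ge g^a\sum_{f\text{ short}}\phi(t_f)+\sum_{f\text{ long}}\phi(t_f).\tag{6}$$

*Closed walks.* Form a directed multigraph on the labels with $c$ copies of each pair in $P_1$ and $a$ copies of each pair in $P_2$. It is connected and balanced, so it has an Euler circuit. Read the circuit as a sequence of $ck^2$ short moves and $ak^2$ long moves. Its net change of depth is zero, and its depth stays within $ack^2$ of the start.

Starting it at each depth in $[ack^2,J-ack^2]$ gives $J+1-2ack^2$ closed walks of cells. A move and its position in the circuit determine the starting depth. These walks together therefore use each short move at most $c$ times and each long move at most $a$ times.

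Along one closed walk the $t_f$ sum to zero. If their mean over its short moves is $-t$, their mean over its long moves is $Lt$. By Jensen's inequality, the sums along this walk satisfy

$$\frac{g^a}c\sum_{\text{short}}\phi(t_f)+\frac1a\sum_{\text{long}}\phi(t_f)\ge k^2\big[g^a\phi(-t)+\phi(Lt)\big].$$

Summing over the walks and using (6), we obtain

$$\sigma\ge\frac{k\nu}2\Big(1-\frac{2ack^2}{J+1}\Big)\inf_t\big[g^a\phi(-t)+\phi(Lt)\big].$$

Finally, write $t=\ln r-z/L$. Then $\phi(-t)\ge z/L$ and $\phi(Lt)\ge r^{L+1}e^{-z}-1$. ∎

### C. The Sharp Threshold

The two bounds agree to leading order.

**Theorem 4.** Fix $\mu>0$ and $0<q<p\le1$. As $D=\Delta/k\to\infty$, uniformly over integers $k\ge2$,

$$\beta^{\rm sel}(\mathcal G_{k,\Delta})\sim k\mu\sqrt{\frac{pq}e}\Big(\frac{\ln r}{\ln D}\Big)^{1/4}e^{\sqrt{\ln r\ln D}}.$$

Moreover, fix $\epsilon>0$ and let $D$ be large. If $\beta$ is at most $1-\epsilon$ times the right side, then target lists achieve $\mathbb E\tau\ge e^{\Omega(n)}$ on a sequence of networks in $\mathcal G_{k,\Delta}$ with $n\to\infty$.

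*Proof.* For large $D$, continuity gives an $s\ge2$ with

$$C_0:=\frac{r^s}{es}=rD^{1/s}.\tag{7}$$

Taking logarithms shows that $s\to\infty$ and $s\sim\sqrt{\ln D/\ln r}$. Equation (7) also gives

$$\ln(C_0/r)\,\ln(esC_0)=\ln r\ln D.$$

The two factors on the left differ by $\ln(ers)$. Their arithmetic mean is therefore

$$\ln C_0+\tfrac12\ln(es/r)=\sqrt{\ln r\ln D+\tfrac14\ln^2(ers)}=\sqrt{\ln r\ln D}+o(1).$$

Since $\nu\sqrt r=\mu\sqrt{pq}$, the expression in the theorem is asymptotic to $k\nu C_0$.

*Upper bound.* With this $s$, Lemma 4 has $C\sim C_0$. Proposition 1(b) and (2) give $\beta^{\rm sel}\le(1+o(1))k\nu C_0$.

*Lower bound.* Define $L_0$ by $r^{L_0+1}=eC_0$. By (7),

$$(s-L_0)\ln r=\ln(rs),\qquad \frac{\ln D}s=\ln\frac{C_0}r=L_0\ln r-1.$$

Thus $L_0\sim s$, and

$$\frac{\ln D}{L_0}=\ln\frac{C_0}r+\Big(\ln r-\frac1{L_0}\Big)(s-L_0)=\ln(sC_0)+o(1).\tag{8}$$

Fix an integer $a\ge1$ and choose

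$$c=\lceil aL_0\rceil,\qquad g=\lfloor(D/2)^{1/c}\rfloor.$$

Then $k(1+g^c)\le\Delta$, and $L=c/a=L_0+\theta$ with $0\le\theta<1/a$. Since $\ln D/(LL_0)\to\ln r$, equation (8) gives $D^{1/L}\sim r^{-\theta}sC_0$. In particular $g\to\infty$, so the rounding is negligible and $g^a\sim D^{1/L}$. Consequently,

$$A:=g^a/L\sim r^{-\theta}C_0,\qquad B:=r^{L+1}\ge eC_0,$$

and

$$\min_z(Az+Be^{-z})=A\big(1+\ln(B/A)\big)\ge(2-o(1))\,r^{-1/a}C_0.$$

Lemma 5 now provides a network in $\mathcal G_{k,\Delta}$ with a component $G$ such that

$$\sigma(G)\ge(1-o(1))\,r^{-1/a}k\nu C_0.$$

All lifts of $G$ belong to $\mathcal G_{k,\Delta}$. Theorem 1 gives exponential survival on suitable lifts for every $\beta<\sigma(G)-\lambda(r+1)$, and $\lambda(r+1)=o(\nu C_0)$. The error terms are uniform in $k\ge2$. Letting $D\to\infty$ and then $a\to\infty$ proves both claims. ∎

The comparison $Y\le X$ in Theorem 1 persists if some patches are omitted from $X$. The lower bound therefore also applies to host-dependent or adaptive patching rates that never exceed $\beta$.

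## VII. Adaptive Packet Filtering

The adaptive filter of [1] replaces $q$ by $\min\{1,q+\gamma/q\}$ at each detection. We compare its final value $q^*$ under the two adversaries.

**Corollary 1.** Fix $\beta>0$, $k\ge2$ and $q(0)=q_0\in(0,p)$, and let $\gamma=n^{-3}$. Let $\hat q\in(0,p)$ solve $k\mu(p^2-\hat q^2)=\beta\hat q$. Fix any $q_1$ with $\max\{q_0,\hat q\}<q_1<p$.

(a) Against indiscriminate malware, $\mathbb Eq^*\le q_1+O(1/n)$ uniformly over $\mathcal G_k$.

(b) There are planar networks in $\mathcal G_2$, with $n\to\infty$, and target lists for which $\Pr(q^*>q_1)\to1$ from the fully infected state.

*Proof.* (a) Each increment is at most $\gamma/q_0$. Raising $q$ only lowers the drift of each $X_i$. Hence (5) applies, with $q=q_1$, from the first time that $q(t)\ge q_1$, and its decay rate $\epsilon$ is positive. Detections occur at rate at most $\mu n|X|$, so on average at most $\mu n^2/\epsilon$ of them follow. Thus

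$$\mathbb Eq^*\le q_1+(\gamma/q_0)(1+\mu n^2/\epsilon).$$

(b) Use the networks of Theorem 3(b) for $q=q_1$. Cap the filtering probability at $q_1$, which changes nothing until the rule exceeds $q_1$. Lowering $q$ increases (3), so Lemma 1 still gives $e^{\Omega(n)}$ transitions with probability $1-o(1)$.

The target list is strongly connected. In every state with both clean and infected hosts, the next transition is therefore a detection with probability $\Omega(1/n)$. The fully infected state cannot occur at two consecutive steps. Hence more than $n^3$ detections occur with probability $1-o(1)$. Each adds at least $n^{-3}$ while $q\le q_1$, so the rule exceeds $q_1$. ∎

## VIII. Conclusions

Against indiscriminate malware, inspecting any fixed fraction of packets makes the required patching rate on sparse networks independent of hub size. Target selection removes this independence once $k\ge2$. The filter nevertheless keeps the required rate below every power of the maximum degree, and Theorem 4 gives its exact asymptotic value.

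These are worst-case results, and the lower bounds allow the attacker to compute its target lists from the whole topology. We have not determined how much an attacker gains from local information alone, or the sharp dependence on $\Delta$ within the class of planar networks.
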